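# Selecting a Constant Number of Examples in Streaming Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subset selection from an i.i.d. stream of $T$ labeled examples, where each example receives its final weight on arrival and a black-box learner minimizes the weighted loss. The IWeS-V algorithm of Citovsky et al. (2023) attains excess risk $\tilde O(1/\sqrt T)$, with a sampling rate bound that is linear in $T$ whenever the best-in-class loss is positive. Our algorithm, PlanS, attains this risk with at most $2r$ examples for all large $T$, where $r<|\mathcal H|$ is the linear dimension of the loss class. The guarantee holds for every bounded loss, uniformly over distributions, and at least $3r/2-2$ examples are necessary in the worst case. For streams of any length, we give upper and lower bounds that match up to logarithmic factors.

## 1 Introduction

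The cost of training a model grows with its training set. Subset selection reduces this cost by passing only a small weighted part of the data to an unchanged learner. When the data arrive as a stream, the selector must decide whether to keep an example, and with what weight, before it sees the next one.

Citovsky et al. (2023) analyze this problem for $N$ hypotheses and a loss in $[0,1]$. Let $L^*$ be the best-in-class loss, $\theta_S$ their disagreement coefficient, and $\iota=\log(NT/\delta)$. With probability $1-\delta$, their IWeS-V algorithm has

$$\text{excess risk } O\big(\sqrt{\iota/T}\big)\qquad\text{and sampling rate } O\big(\theta_S(L^*T+\sqrt{T\iota})\big).\tag{1}$$

Here the sampling rate is the expected number of selected examples. Their enhanced analysis reduces the second term but retains $\theta_SL^*T$.

In this work, we show that the number of selected examples need not grow with $T$ at all. Offline, this follows from Carathéodory's theorem. In a stream, the difficulty is that the right weight for an example depends on examples that have not yet arrived.

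Our contributions are the following.

1. We introduce **Plan**ned **S**election (PlanS) and prove a streaming Carathéodory theorem. For every bounded distribution in dimension $r$, one can select and irrevocably weight $m\ge r$ of $T$ samples so as to approximate the mean within $\tilde O_m(T^{-1+r/(m+1)})$.

2. We replace the sampling rate in (1) by $2r\le 2N-2$ for large $T$, and prove a lower bound of $3r/2-2$. The excess risk also improves to a first-order bound, up to a term of order $o(T^{-1/2})$.

3. For every $T$, we obtain the sampling rate $\tilde O(\min\{N,\theta_S(1+(L^*)^2T)\})$ and show that it is tight up to logarithmic factors.

### 1.1 Related Work

**Importance weighting.** IWeS-V adapts the IWAL algorithm of Beygelzimer et al. (2009), whose analysis was sharpened by Cortes et al. (2019). For binary active learning, disagreement-based bounds have leading term proportional to $(L^*/\epsilon)^2$ (Hanneke, 2007; Dasgupta et al., 2007), and Hanneke (2025) removes the disagreement coefficient from that term. At $\epsilon\approx T^{-1/2}$, all of these bounds are linear in $T$. Our auxiliary gap sampler follows this line of analysis.

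**Carathéodory-type coresets.** Hanneke et al. (2025) use the theorems of Carathéodory and Steinitz to select $O(d)$ weighted examples for convex learners in dimension $d$, with access to the whole dataset. Streaming versions of Carathéodory's construction repeatedly discard and reweight stored points (Nasser et al., 2015). Hayakawa et al. (2023) relate Tukey depth to the chance that a random convex hull contains a given point, so their weights are found after sampling. Immorlica et al. (2024) estimate a mean while retaining $O(d\log(d/\epsilon))$ points, under a density assumption and with replacement of stored points. Our selections and weights are never revised.

**Online thinning.** Discrepancy methods select points with dependent coins (Alweiss et al., 2021; Dwivedi and Mackey, 2024; Smirnov and Vershynin, 2026). They can improve on independent sampling, but the resulting size bounds are polynomial in $1/\epsilon$.

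## 2 The PlanS Algorithm

Examples $z_t=(\mathrm x_t,y_t)$ are i.i.d. from an unknown distribution $\mathcal D$. For $h\in\mathcal H$, write $\ell_h(z)=\ell(h(\mathrm x),y)\in[0,1]$ and $L(h)=\mathbb E\,\ell_h$. Let $h^*$ minimize $L$, and put $L^*=L(h^*)$ and $\mathcal E(h)=L(h)-L^*$. Throughout, $N=|\mathcal H|\ge2$, $T\ge2$ and $\delta\le1/2$, and $C,c>0$ denote absolute constants.

A *selector* reads the stream once and fixes a weight $w_t\ge0$ on seeing $z_t$. The selected set is $\mathcal S=\{t:w_t>0\}$. The learner returns a minimizer $\hat h$ of $\sum_tw_t\ell_h(z_t)$ over all of $\mathcal H$, with ties broken in the worst way.

Fix $h_0\in\mathcal H$ and let $v(z)=(\ell_h(z)-\ell_{h_0}(z))_{h\in\mathcal H}$. Let $V$ be the span of all the vectors $v(z)$, with the sup norm, and let $r=\dim V\le N-1$. We assume $r\ge1$. The learner picks a smallest coordinate of $\sum_tw_tv(z_t)$, so the selector's task is to steer this sum toward a suitable target set. Algorithm 1 does this in any normed space.

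> **Algorithm 1: Planned Selection (PlanS)**
>
> **Require:** a stream of $2mn$ vectors in the unit ball of an $r$-dimensional normed space, target set $\mathcal C$, budget $m\ge r$, confidence $\delta$.
>
> 1. Set $W=2(r+1)$ and $q=\lceil6\log(3m(3mWn)^r/\delta)\rceil$. If $q>n$, select nothing and return $0$.
> 2. Set $F_0(\cdot)=\operatorname{dist}(\cdot,\mathcal C)$.
> 3. **For** $j=1,\dots,m$: read a batch $B_j$ of $n$ vectors, select none, and define the functions
> $$G_j(s,x)=\min_{0\le w\le W}F_{j-1}(s+wx),\qquad F_j(s)=q\text{-th smallest of }(G_j(s,x))_{x\in B_j}.$$
> 4. Set $s=0$.
> 5. **For** $j=m,\dots,1$: read $n$ more vectors one at a time. Select only the first $x$ with $G_j(s,x)\le F_j(s)+2/n$, if there is one. Give it the least weight $w$ attaining $G_j(s,x)$, and set $s\leftarrow s+wx$.
> 6. **Return** $s$.

Step 3 is sample-based dynamic programming. The value $F_j(s)$ estimates how close to $\mathcal C$ one can get from $s$ with $j$ more selections.

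For subset selection, we use the first $n_0=\lfloor T/2\rfloor$ examples only to compute the empirical risks $\hat L(h)$. With $\alpha=\sqrt{\log(4N/\delta)/n_0}$, the target is

$$\mathcal C=V\cap\Big\{(f_h-f_{h_0})_{h}:\ f\in[0,1]^{\mathcal H},\ \big|\sqrt{f_h}-\sqrt{\hat L(h)}\big|\le\alpha\text{ for all }h\Big\}.\tag{2}$$

We then run Algorithm 1 on the subsequent vectors $v(z_t)$, with $n=\lfloor T/(4m)\rfloor$ and confidence $\delta/2$.

Unlike IWeS-V, PlanS learns from examples that it does not select, and its weights are not inverse probabilities. Proposition 3.6 shows that the first difference is unavoidable. Our guarantees concern the end of the stream, and we do not claim that PlanS is computationally efficient.

When $T$ is small compared with $r$, we use two importance samplers, defined in Appendix A.

- **Gap sampling** favors examples that have a large loss under hypotheses of small estimated excess risk.
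- **Residual sampling** uses Lewis weights (Cohen and Peng, 2015) and lets each round cancel the sampling error of the previous one.

## 3 Theoretical Guarantees

We first bound the risk of PlanS for a given budget and then derive sampling rates. All proofs are in Appendix B.

### 3.1 Generalization bound

**Theorem 3.1 (Streaming Carathéodory theorem).** Suppose the input vectors of Algorithm 1 are i.i.d. and their mean lies in $\mathcal C$. Then at most $m$ vectors are selected, and with probability at least $1-\delta$,

$$\operatorname{dist}(s,\mathcal C)\le Cm^5\,(mq/n)^{1-\frac r{m+1}}.$$

No density or conditioning assumption is needed. The proof considers a potential that measures the number of selections still required, and calls a sample *lucky* if it can lower this potential by noticeably more than one. Lucky samples are rare, so no short path through a random pool meets many of them. Brouwer's theorem then yields a path to the mean on which every step lowers the potential by at most about one, and on which all but $r$ steps are lucky. This path must be short, which bounds the initial potential.

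**Theorem 3.2.** Let $m\ge r$ and $T\ge4m$. PlanS has $|\mathcal S|\le m$, and with probability at least $1-\delta$,

$$\mathcal E(\hat h)\le C\left(\sqrt{\frac{L^*\log(N/\delta)}T}+\frac{\log(N/\delta)}T+m^5\Big(\frac{m^3\log(T/\delta)}T\Big)^{1-\frac r{m+1}}\right).$$

The first two terms are the usual first-order bound for training on all $T$ examples. For $m\ge2r$, the last term is $o(T^{-1/2})$.

Applying Theorem 3.1 to gradients covers some infinite classes as well.

**Corollary 3.3.** Let $\mathcal H\subset\mathbb R^d$ be compact and convex. Suppose each map $h\mapsto\ell_h(z)$ is $\sigma$-strongly convex, with a $B$-Lipschitz gradient of norm at most $1$. Then there is a selector with $|\mathcal S|\le2d+2$ such that $\mathcal E(\hat h)=O_{d,\sigma,B,\delta}(T^{-1/2})$ with probability at least $1-\delta$.

### 3.2 Sampling Rate bounds

The disagreement coefficient of Citovsky et al. (2023) is

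$$\theta_S=\sup_{t>0}\frac1t\,\mathbb E\Big[\max_{h:\ \mathbb E|\ell_h-\ell_{h^*}|\le t}|\ell_h(z)-\ell_{h^*}(z)|\Big].$$

It is at least $1$ unless all hypotheses have the same loss almost surely, a case we exclude. The next theorem is our improvement of (1).

**Theorem 3.4.** In each case below there is a selector such that, for every $\mathcal D$, with probability at least $1-\delta$, both $\mathcal E(\hat h)\le C\sqrt{\iota/T}$ and the stated bound hold.

- **(a)** If $T\ge T_0(r,\delta)$, then $|\mathcal S|\le2r$. If $T\ge Cr^{42}\log^4(T/\delta)$, then $|\mathcal S|\le3r$.
- **(b)** For every $T$, $\ |\mathcal S|\le Cr\log^3(N/\delta)$.
- **(c)** For every $T$, $\ |\mathcal S|\le C\theta_S\big((L^*)^2T+\iota\log^2(2+T/\iota)\big)$.

The sizes in (a) and (b) do not depend on $T$, $\theta_S$ or $L^*$. Part (c) is intended for very large classes and improves both terms of the sampling rate in (1). The following lower bounds leave little room in either regime.

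**Theorem 3.5.**

- **(a)** For each $r\ge3$ there is a class of $r+1$ hypotheses, with $\dim V=r$, that has the following property. For all $m$ and $T$ there is a distribution on which every selector, with probability at least $1/2$, has either $|\mathcal S|>m$ or
$$\mathcal E(\hat h)\ge c_{r,m}\min\big\{1,\,T^{-\frac{m+1-r}{r-2}}\big\},$$
where $c_{r,m}>0$. In particular, a budget that guarantees excess risk $\tilde O(T^{-1/2})$ for all large $T$ is at least $3r/2-2$.

- **(b)** Let $N\ge3$, $L,\epsilon>0$ and $2\le\theta\le1/(L+\epsilon)$. There is a problem with at most $N$ hypotheses, $L^*=L$ and $\theta_S\le\theta$, on which every weighted set with $\mathcal E(\hat h)<\epsilon$ has at least $c\min\{N,\theta(1+L^2/\epsilon^2)\}$ examples.

At $\epsilon\asymp\sqrt{\iota/T}$, part (b) matches the smaller of the bounds in Theorem 3.4(b) and (c) up to logarithmic factors.

Finally, call a selector *forgetful* if $w_t$ depends only on $t$, $z_t$, the previously selected examples with their arrival times, and internal randomness. IWeS-V and gap sampling are forgetful. Such selectors cannot avoid a nearly linear dependence on $T$.

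**Proposition 3.6.** There is a class of two hypotheses for which the following holds. If a forgetful selector has $\mathcal E(\hat h)\le\epsilon\le1/4$ with probability at least $3/4$ under every distribution, then $\mathbb E|\mathcal S|\ge c/\epsilon^2$ under some distribution.

## 4 Conclusion

We have shown that, for every finite class and bounded loss, a number of irrevocably weighted examples independent of the stream length attains the full-data rate. For long streams, the optimal worst-case budget lies between $3r/2-2$ and $2r$. It remains open to find the exact constant, to lower the large threshold on $T$ in Theorem 3.4(a), and to attain $O(r)$ with an efficient algorithm.

---

# Supplementary Material

## A Extended Algorithmic Details

In both samplers, $\kappa$ is a sufficiently large constant multiple of $\iota$, and $Q$ is the indicator that an example is sampled.

### A.1 Gap sampling

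Given $\epsilon\le1/2$, set $J=\lceil\log_2(1/\epsilon)\rceil$, $\epsilon_j=2^{-j}$ and $\hat L_0\equiv0$. Round $j=1,\dots,J$ reads $n_j=\lfloor2^{j-J-1}T\rfloor$ examples. It samples each with probability

$$p(z)=\min\Big\{1,\frac\kappa{n_j}\max_hb_h\ell_h(z)\Big\},\qquad b_h=\frac{\hat L_{j-1}(h)+\epsilon_j}{\big(\hat L_{j-1}(h)-\min_{h'}\hat L_{j-1}(h')+\epsilon_j\big)^2},$$

and gives a sampled example the weight $4^j/(n_jp(z))$. It then sets $\hat L_j(h)=n_j^{-1}\sum Q\ell_h(z)/p(z)$, summing over the round.

### A.2 Residual sampling

If $T<Cr\iota^3$, select every example with weight $1$. Otherwise, use John's theorem to identify $V$ with $\mathbb R^r$ so that the Euclidean norm satisfies $\|x\|\le|x|\le\sqrt r\,\|x\|$, where $\|\cdot\|$ is the norm of $V$. Set $\lambda=\iota/T$, $J=\lceil\log_2T\rceil$ and $n=\lfloor T/(4J)\rfloor$. For $A\succ0$ and a batch $B$ of vectors $x=v(z)$, put

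$$\omega_A(x)=\sqrt{x^\top A^{-1}x},\qquad\Phi_B(A)=\lambda I+\frac1{|B|}\sum_{x\in B}\frac{xx^\top}{\omega_A(x)}.$$

Zero vectors contribute zero to all sums and are never selected.

Starting from $A_0=\lambda I$, apply $A_{l+1}=\Phi_B(A_l)$ for $J$ steps, each on a fresh batch of size $n$. This is a regularized form of the iteration of Cohen and Peng (2015). Write $A=A_J$, $\omega=\omega_A$ and $R_0=0$.

Round $j=1,\dots,J$ then reads a batch $B_j$ of size $n_j=n+\lfloor2^{-j-1}T\rfloor$. Let $g_j(x)$ be $2^{-j}+x^\top A^{-1}R_{j-1}/\omega(x)$, clipped to $[0,2^{1-j}]$. Sample $x$ with probability $p(x)=\min\{1,\kappa\omega(x)/n_j\}$ and give it the weight $g_j(x)/(n_jp(x))$. At the end of the round, set

$$\zeta_j=\frac1{n_j}\sum_{x\in B_j}g_j(x)\Big(1-\frac Q{p(x)}\Big)x,\qquad R_j=\big(I-\Phi_{B_j}(A)A^{-1}\big)R_{j-1}+\zeta_j.$$

## B Proofs of Theoretical Guarantees

### B.1 Proof of Theorem 3.1

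The main step is a lemma about an arbitrary Lipschitz potential.

**Lemma B.1.** Let $X$ be a random vector with mean $\mu$ in the unit ball of an $r$-dimensional normed space. Let $m\ge r$, $k=m+1-r$, $\beta=1/(5m)$ and $W=2(r+1)$. Let $U$ be a $\Lambda$-Lipschitz real function, with $\Lambda\ge1$, such that

$$\Pr\Big[\max_{0\le w\le W}\big(U(s)-U(s+wX)\big)>1+\beta\Big]\le\tau\quad\text{whenever }\|s\|\le mW.\tag{3}$$

If $(6000m^4\Lambda)^{m+1}\tau^k\le1$, then $U(0)-U(\mu)\le m+4/5$.

*Proof.* Partition the unit ball into finitely many cells of diameter at most $\beta/(\Lambda W)$, and replace $X$ by its conditional mean given the cell. This preserves $\mu$, and (3) now holds with $1+2\beta$ in place of $1+\beta$. So assume that $X$ takes finitely many values $x_l$, with probabilities $\pi_l$. Fix an auxiliary Euclidean norm $|\cdot|$.

**Step 1: a small pool that surrounds the mean.** The polytope
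$$\Big\{b\ge0:\ \sum_lb_l=1,\ \sum_lb_lx_l=\mu\Big\}$$
contains $\pi$, and each of its vertices has at most $r+1$ nonzero coordinates. Write $\pi=\mathbb E\,b$ for a random vertex $b$. List the pairs $(b_l,x_l)$ in its support, pad the list to length $r+1$ with copies of $(0,x_1)$, and pick an entry uniformly. Put $a=(r+1)b_l$, $X'=x_l$ and $Y=aX'$. Then

$$0\le a\le r+1,\qquad\mathbb E\big[a\,\mathbf 1\{X'\in E\}\big]=\Pr[X\in E]\quad\text{for every set }E.\tag{4}$$

Given $b$, the $r+1$ possible values of $Y$ average to $\mu$. Hence $Y$ falls in any given closed halfspace containing $\mu$ with probability at least $1/(r+1)$.

We claim that the convex hull of $g=4(r+1)^2$ independent copies of $Y$ misses $\mu$ with probability at most $1/4$. Bounds of this kind are known (Hayakawa et al., 2023), and we derive this one by the sampling argument of Gärtner and Welzl (2001).

Among $g+1$ copies, call one *essential* if deleting it increases the Euclidean distance from $\mu$ to the hull. By Carathéodory's theorem at most $r+1$ are essential, so the last copy is essential with probability at most $(r+1)/(g+1)$. Suppose the hull of the first $g$ copies misses $\mu$, and let $y$ be its nearest point to $\mu$. Then the last copy is essential whenever $\langle Y-\mu,y-\mu\rangle\le0$, which has conditional probability at least $1/(r+1)$. The miss probability is therefore at most $(r+1)^2/(g+1)<1/4$.

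Now draw $M=2kg$ independent copies $(a_i,X_i',Y_i)$, split into $2k$ groups of size $g$. By Markov's inequality, the following holds with probability at least $1/2$.

> **(P1)** At least $k$ groups have $\mu$ in the convex hull of their vectors $Y_i$.

**Step 2: few indices are lucky.** Define
$$\gamma_i(s)=\max_{0\le t\le2}\big(U(s)-U(s+tY_i)\big),$$
which is $2\Lambda$-Lipschitz in $s$. For $u\in[0,2]^M$, let $s_i(u)=\sum_{l<i}u_lY_l$. Call $i$ *lucky for $u$* if $\gamma_i(s_i(u))>1+3\beta$, whether or not $u_i>0$. We show that the following holds with probability greater than $1/2$.

> **(P2)** Every $u\in[0,2]^M$ with at most $r$ non-lucky indices in its support has fewer than $k$ lucky indices.

Suppose $u$ violates (P2). Let $I$ consist of its first $k$ lucky indices, and let $J$ consist of the non-lucky indices in its support. For $i\in I$, the sum $s_i(u)$ involves only indices in $I\cup J$, and at most $m$ of them.

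Put $\xi=\beta/(2\Lambda m)$. For $l\in I\cup J$, round $u_la_l$ down to $n_l\xi$ with $n_l$ an integer, and let $\tilde s_i=\sum_{l\in I\cup J,\,l<i}n_l\xi X_l'$. Since $\|\tilde s_i-s_i(u)\|\le m\xi$ for $i\in I$, we obtain

$$0\le n_l\le2a_l/\xi\quad(l\in I\cup J),\qquad\gamma_i(\tilde s_i)>1+2\beta\quad(i\in I).\tag{5}$$

Fix disjoint sets $I,J$ with $|I|=k$ and $|J|\le r$. We bound the expected number of integer sequences satisfying (5) by exposing the indices of $I\cup J$ in increasing order.

- At $i\in J$, each valid partial sequence has at most $1+2a_i/\xi$ extensions. By (4), the conditional mean of this number is at most $3/\xi$.
- At $i\in I$, the point $\tilde s_i$ is already determined and has norm at most $mW$. An extension requires $\gamma_i(\tilde s_i)>1+2\beta$. This forces $1<2\Lambda a_i$. Since $2a_i\le W$, it also forces $X_i'$ into a set $E$, determined by $\tilde s_i$, with $\Pr[X\in E]\le\tau$. By (4), the conditional mean number of extensions is at most
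$$\mathbb E\big[(2\Lambda+2/\xi)\,a_i\mathbf 1\{X_i'\in E\}\big]\le3\tau/\xi.$$

We have $M=8k(r+1)^2$ and $k,r\le m$, so $eM/k$ and $eM/r$ are both at most $32em^2$. Also $3/\xi=30\Lambda m^2$. Thus (P2) fails with probability at most

$$\Big(\frac{eM}k\Big)^k\Big(\frac{eM}r\Big)^r\Big(\frac3\xi\Big)^{m+1}\tau^k\le(960e\,m^4\Lambda)^{m+1}\tau^k<\frac12.$$

Fix a pool that satisfies both (P1) and (P2).

**Step 3: sparse solutions that vary continuously.** Up to scaling, there are finitely many linear dependences $\sum_id_iY_i=0$ of minimal nonempty support. Choose prices $p\in[1,3/2]^M$ with $p\cdot d\ne0$ for each of them. Fix $K>0$. For capacities $c\in[0,2]^M$, consider the problem

$$\text{minimize }\ p\cdot u+K\Big|\sum_iu_iY_i-\mu\Big|^2\quad\text{subject to}\quad0\le u\le c,\ \ p\cdot u\le3/2.\tag{6}$$

At any minimizer, the vectors $Y_i$ with $0<u_i<c_i$ are linearly independent. Otherwise they support a minimal dependence $d$, which we may orient so that $p\cdot d<0$. A small move along $d$ would then be feasible and would lower the objective.

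The minimizer is unique. Indeed, two minimizers have the same sum $\sum_iu_iY_i$, by strict convexity. Their midpoint is also a minimizer, and it lies strictly between $0$ and $c_i$ in every coordinate where they differ. Their difference would be a linear dependence among the corresponding vectors, which is impossible.

The minimizer $u(c)$ is continuous in $c$. If $c^{(n)}\to c$, every limit point of $u(c^{(n)})$ is feasible for $c$. It is also optimal, by comparison with the coordinatewise minimum of $u(c)$ and $c^{(n)}$, which is feasible for $c^{(n)}$ and tends to $u(c)$.

**Step 4: the fixed point.** Let $\psi:\mathbb R\to[0,2]$ be continuous, equal to $2$ on $(-\infty,1+3\beta]$ and equal to $0$ on $[1+4\beta,\infty)$. Put $c_i(u)=\psi(\gamma_i(s_i(u)))$. Composing $u\mapsto c(u)$ with the solution map of (6) gives a continuous map from $[0,2]^M$ to itself. By Brouwer's theorem, it has a fixed point $u$.

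Every non-lucky index has $u_i\le3/2<2=c_i(u)$. By Step 3, at most $r$ such indices lie in the support of $u$. By (P2), at most $k-1$ indices are lucky. The support therefore has at most $r+k-1=m$ elements.

Each index in the support has $c_i(u)>0$, and hence $\gamma_i(s_i(u))<1+4\beta$. Telescoping gives

$$U(0)-U\Big(\sum_iu_iY_i\Big)\le m(1+4\beta)=m+\tfrac45.$$

By (P1), some group with no lucky index has $\mu$ in its convex hull. The corresponding convex combination is feasible in (6) and has objective at most $3/2$. Hence $|\sum_iu_iY_i-\mu|^2\le3/(2K)$. Letting $K\to\infty$ proves the lemma. ∎

Next we show that the empirical quantiles in Algorithm 1 are accurate. Minima and order statistics preserve Lipschitz constants, so all the functions $F_j$ and $G_j(\cdot,x)$ are $1$-Lipschitz. Taking $w=0$ shows that $0\le F_j\le F_{j-1}$.

**Lemma B.2.** Let $q\le n$, and let $X$ be a fresh input vector. With probability at least $1-2\delta/3$ over $B_1,\dots,B_m$, for all $j\le m$ and $\|s\|\le mW$,

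$$\Pr_X\big[G_j(s,X)\le F_j(s)+\tfrac2n\big]\ge\frac q{2n},\qquad\Pr_X\big[G_j(s,X)<F_j(s)-\tfrac2n\big]\le\frac{2q}n.$$

*Proof.* Fix $j$ and $s$, and condition on the earlier batches. Let $\phi$ be the quantile function of $Z=G_j(s,X)$. Then $F_j(s)$ is distributed as $\phi(t)$, where $t$ is the $q$-th smallest of $n$ independent uniform variables on $[0,1]$. We have $\Pr_X[Z<\phi(t)]\le t\le\Pr_X[Z\le\phi(t)]$. By Chernoff's bounds, $q/(2n)\le t\le2q/n$ except with probability $2e^{-q/6}$.

Take a union bound over $j$ and over a $(1/n)$-net of the ball of radius $mW$, of size at most $(3mWn)^r$. The Lipschitz property extends both inequalities from the net to the ball, at the cost of the slack $2/n$. ∎

*Proof of Theorem 3.1.* Let $\mu\in\mathcal C$ be the mean. Since $F_0(0)\le\|\mu\|\le1$, the case $q>n$ is trivial. Otherwise, condition on the event of Lemma B.2.

The state $s$ always has norm at most $mW$. Hence every selection round finds a vector, except with probability $m(1-q/(2n))^n\le\delta/3$. In that case the output satisfies

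$$\operatorname{dist}(s,\mathcal C)\le F_m(0)+2m/n.$$

Put $k=m+1-r$, $\tau=2mq/n$ and $\Lambda=\tau^{-k/(m+1)}/(6000m^4)$. Since $1/n\le\tau^{k/(m+1)}$, it suffices to prove that $F_m(0)\le(m+1)/\Lambda$. This is immediate if $\Lambda<1$. Otherwise $\tau<1$, and $\Lambda\le1/(6000\tau)\le n/(10m)$.

Define the $\Lambda$-Lipschitz function

$$U(s)=\min\Big\{m+1,\ \min_{0\le j\le m}\big(j+\Lambda F_j(s)\big)\Big\},$$

which has $U(\mu)=0$. Suppose that $U(s+wX)<U(s)-1-\beta$ for some $w\in[0,W]$, where $\beta=1/(5m)$. Then $U(s+wX)<m$, so it equals $j-1+\Lambda F_{j-1}(s+wX)$ for some $1\le j\le m$. Since $U(s)\le j+\Lambda F_j(s)$, we get

$$G_j(s,X)<F_j(s)-\beta/\Lambda\le F_j(s)-2/n.$$

Lemma B.2 and a union bound over $j$ now give (3). By Lemma B.1, $U(0)<m+1$. Hence $\Lambda F_j(0)<m+1$ for some $j\le m$, and $F_m(0)\le F_j(0)$ finishes the proof. ∎

### B.2 Proofs for the other statements in Section 3.1

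*Proof of Theorem 3.2.* The Chernoff–Hoeffding bound gives $\Pr[\mathrm{kl}(\hat L(h)\,\|\,L(h))>\alpha^2]\le2e^{-n_0\alpha^2}$, and $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. So with probability at least $1-\delta/2$, the choice $f=L$ is allowed in (2), and $\mathbb E\,v(z)\in\mathcal C$.

We have $n\ge T/(8m)$ and $q\le Cr\log(T/\delta)$. By Theorem 3.1, except with further probability $\delta/2$, the output is within
$$\eta=Cm^5\big(m^3\log(T/\delta)/T\big)^{1-r/(m+1)}$$
of $(f_h-f_{h_0})_h$ for some $f$ as in (2). Thus $f_{\hat h}\le f_{h^*}+2\eta$. Also $|\sqrt{f_h}-\sqrt{L(h)}|\le2\alpha$ for all $h$. Therefore

$$L(\hat h)\le\Big(\sqrt{(\sqrt{L^*}+2\alpha)^2+2\eta}+2\alpha\Big)^2\le L^*+8\alpha\sqrt{L^*}+20\alpha^2+4\eta.\qquad∎$$

*Proof of Corollary 3.3.* Let $f$ and $g$ be differentiable convex functions on $\mathcal H$ with minimizers $a$ and $b$, where $g$ is $\sigma$-strongly convex. The optimality conditions give $\sigma|a-b|^2\le\langle\nabla g(a)-\nabla f(a),a-b\rangle$, so

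$$\sigma|a-b|\le|\nabla g(a)-\nabla f(a)|.\tag{7}$$

Let $\tilde h$ minimize the empirical risk $\hat L$ of the first $n_0$ examples, and let $\zeta=\sqrt{2/(\delta n_0)}$. By Chebyshev's inequality, $|\nabla\hat L(h^*)-\nabla L(h^*)|\le\zeta$ with probability at least $1-\delta/2$. Then (7) gives $|\tilde h-h^*|\le\zeta/\sigma$, and hence $|\nabla\hat L(\tilde h)-\nabla L(\tilde h)|\le(1+2B/\sigma)\zeta$.

Run Algorithm 1 on the vectors $(\nabla\ell_{\tilde h}(z),1)/\sqrt2\in\mathbb R^{d+1}$ of the remaining examples, with $m=2d+2$ and confidence $\delta/2$. Take $\mathcal C$ to be the ball of radius $(1+2B/\sigma)\zeta$ about $(\nabla\hat L(\tilde h),1)/\sqrt2$. By Theorem 3.1, the selected loss has total weight $1+O(T^{-1/2})$, and its gradient at $\tilde h$ is $\nabla\hat L(\tilde h)+O(T^{-1/2})$. For large $T$ it is $(\sigma/2)$-strongly convex, so (7) gives $|\hat h-\tilde h|=O(T^{-1/2})$. Finally, $\mathcal E(\hat h)\le|\hat h-h^*|$. ∎

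### B.3 Proofs for statements in Section 3.2

We use two standard inequalities.

- **Freedman (1975).** Consider a martingale started at $0$, with increments bounded by $b$ in absolute value and total conditional variance at most $v$. Its final value exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt/3))$.
- **Matrix Chernoff (Tropp, 2012).** Consider i.i.d. $r\times r$ matrices with mean $\Sigma\succ0$ that lie between $0$ and $K\Sigma$. For $0<\eta\le1$, the average of $n$ of them lies between $e^{-\eta}\Sigma$ and $e^\eta\Sigma$, except with probability $2r\exp(-c\eta^2n/K)$.

**Lemma B.3.** If $\epsilon\le1/2$ and $T\ge C\iota(L^*+\epsilon)/\epsilon^2$, then with probability at least $1-\delta$ gap sampling has

$$\mathcal E(\hat h)\le\epsilon,\qquad|\mathcal S|\le C\theta_S\,\iota\,\big((L^*/\epsilon)^2+\log^2(1/\epsilon)\big).$$

*Proof.* We show by induction that, for all $h$ and $j\ge1$,

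$$|\hat L_j(h)-L(h)|\le(\mathcal E(h)+\epsilon_j)/8.\tag{8}$$

In round $j$, the coefficient $b_h$ is within constant factors of $b_h^*=(L(h)+\epsilon_j)/(\mathcal E(h)+\epsilon_j)^2$. For $j=1$, both are of order one. For $j>1$, the previous instance of (8) shows that $L(h)$ and $\mathcal E(h)$ are estimated within $(\mathcal E(h)+\epsilon_j)/2$.

The assumption on $T$ gives $n_j\ge\kappa(L^*+\epsilon_j)/\epsilon_j^2\ge\kappa b_h^*$. So the variables $Q\ell_h/p$ have mean $L(h)$ and lie in $[0,Cn_j/(\kappa b_h^*)]$. By Freedman's inequality, except with probability $\delta/(2NJ)$,

$$|\hat L_j(h)-L(h)|\le C\sqrt{\frac{L(h)\iota}{\kappa b_h^*}}+\frac{C\iota}{\kappa b_h^*}\le C\sqrt{\iota/\kappa}\;(\mathcal E(h)+\epsilon_j).$$

This proves (8) when $\kappa/\iota$ is large enough.

The learner minimizes $\sum_j4^j\hat L_j/\sum_j4^j$. By (8), this is within $(\mathcal E(h)+2\epsilon)/8$ of $L(h)$ for every $h$. Comparing $\hat h$ with $h^*$ gives $\mathcal E(\hat h)\le(\mathcal E(\hat h)+4\epsilon)/8$, so $\mathcal E(\hat h)\le\epsilon$.

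As in the analysis of IWeS-V, $\mathcal E(h)\le t$ implies $\mathbb E|\ell_h-\ell_{h^*}|\le2L^*+t$. Hence $\mathbb E\max_{\mathcal E(h)\le t}\ell_h\le3\theta_S(L^*+t)$. Split $\mathcal H$ into the shells $t/2\le\mathcal E(h)+\epsilon_j\le t$, for $t=2^i\epsilon_j$ and $1\le i\le j+1$. The expected count in round $j$ is at most

$$C\kappa\theta_S\sum_t\frac{(L^*+t)^2}{t^2}\le C\kappa\theta_S\big(4^j(L^*)^2+j\big).$$

By Chernoff's bound, the count exceeds twice this value with probability at most $e^{-\kappa/3}\le\delta/(2J)$. Summing over $j$ completes the proof. ∎

**Lemma B.4.** With probability at least $1-\delta$, residual sampling has $\mathcal E(\hat h)\le C\sqrt{\iota/T}$ and $|\mathcal S|\le Cr\iota^3$.

*Proof.* If every example is selected, Hoeffding's inequality suffices. So assume $T\ge Cr\iota^3$. With large enough constants, the exceptional events below have total probability at most $\delta$.

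**The matrix $A$.** Let $\Phi(A)=\mathbb E\,\Phi_B(A)$ and $\eta=1/25$. Suppose $\lambda I\preceq A\preceq2\Phi(A)$. Then

$$\lambda I+\frac{xx^\top}{\omega_A(x)}\preceq\lambda I+\omega_A(x)A\preceq3\sqrt{r/\lambda}\;\Phi(A).$$

Since $n\ge C\iota\sqrt{r/\lambda}$, matrix Chernoff shows that $\Phi_B(A)$ is within a factor $e^\eta$ of $\Phi(A)$ for a fresh batch of size at least $n$.

For $t\ge0$, the relation $A\preceq e^tA'$ implies $\Phi(A)\preceq e^{t/2}\Phi(A')$. So if $A_l\preceq e^t\Phi(A_l)$, then $A_l\preceq e^{t+\eta}A_{l+1}$, and

$$A_{l+1}\preceq e^\eta\Phi(A_l)\preceq e^{(t+3\eta)/2}\Phi(A_{l+1}).$$

This exponent starts at $0$ and stays at most $3\eta$, which justifies each use of matrix Chernoff. The exponent in the reverse relation $\Phi(A_l)\preceq e^tA_l$ obeys the same recursion. It starts at $\log(1+\sqrt{r/\lambda})$ and is at most $4\eta$ after $J$ steps. Since $e^{5\eta}\le5/4$, in every selection round

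$$\big\|I-A^{-1/2}\Phi_{B_j}(A)A^{-1/2}\big\|_{\rm op}\le1/4.\tag{9}$$

Moreover, $A\preceq2\Phi(A)$ gives $\|A\|_{\rm op}\le2\lambda+2\sqrt{r\|A\|_{\rm op}}$, so $\|A\|_{\rm op}\le16r$.

**The residuals.** Condition on all the data, and write $|b|_A=\sqrt{b^\top Ab}$. For fixed $b$ and $j$, we have $b^\top R_j=\sum_{l\le j}b_l^\top\zeta_l$, where the $b_l$ depend only on the data. By (9), $|b_l|_A\le4^{l-j}|b|_A$.

This sum is a martingale in the sampling coins, and only examples with $p(x)<1$ contribute to it. Since $|b_l^\top x|\le|b_l|_A\,\omega(x)$, its increments are at most $2^{1-j}|b|_A/\kappa$ in absolute value. By (9), its total conditional variance is at most

$$\sum_{l\le j}\frac{4^{1-l}}{\kappa n_l}\sum_{x\in B_l}\frac{(b_l^\top x)^2}{\omega(x)}\le\sum_{l\le j}\frac{5\cdot4^{-l}}\kappa|b_l|_A^2\le\frac{7\cdot4^{-j}}\kappa|b|_A^2.$$

Thus $|b^\top R_j|\le2^{-j-1}|b|_A$, except with probability $2e^{-\kappa/60}$.

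Write the coordinate of $x\in V$ indexed by $h$ as $a_h^\top x$, where $|a_h|\le1$. Apply the last bound, for all $j$, to three families of vectors.

- The choice $b=A^{-1}x$, for each data vector $x$, shows that clipping never occurs.
- The choice $b=\lambda A^{-1}a_h$ gives $\|\lambda A^{-1}R_j\|\le2^{-j-1}\sqrt\lambda$.
- The choice $b=a_h$ gives $\|R_J\|\le2\sqrt r/T$.

Let $\bar x_j$ be the mean of $B_j$. Without clipping, the weighted sum selected in round $j$ is

$$2^{-j}\bar x_j+(\Phi_{B_j}(A)-\lambda I)A^{-1}R_{j-1}-\zeta_j=2^{-j}\bar x_j+R_{j-1}-R_j-\lambda A^{-1}R_{j-1}.$$

Hoeffding's inequality gives $\|\bar x_j-\mathbb E\,v\|\le C\sqrt{2^j\iota/T}$. Summing over $j$, we obtain $\|\sum_tw_tv(z_t)-\mathbb E\,v\|\le C\sqrt{\iota/T}$, which implies the risk bound.

Given the data, the expected count in round $j$ is at most

$$\frac\kappa{n_j}\sum_{x\in B_j}\omega(x)\le\kappa\operatorname{tr}\big(A^{-1}\Phi_{B_j}(A)\big)\le\tfrac54\kappa r.$$

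Chernoff's bound gives $|\mathcal S|\le C\kappa rJ\le Cr\iota^2$. ∎

*Proof of Theorem 3.4.* For (a), apply Theorem 3.2. With $m=2r$, the exponent in its last term is $\frac12+\frac1{4r+2}$, so that term is at most $T^{-1/2}$ once $T\ge T_0(r,\delta)$. With $m=3r$, the exponent exceeds $2/3$, and $T\ge Cr^{42}\log^4(T/\delta)$ suffices.

For (b), use (a) if the last condition holds. Otherwise $\iota\le C\log(N/\delta)$, and Lemma B.4 applies.

For (c), apply Lemma B.3 with $\epsilon=C\sqrt{\iota/T}$. If this value exceeds $1/2$, select nothing. ∎

*Proof of Theorem 3.5(a).* Take the examples to be vectors $z\in[0,1]^{\{0,\dots,r\}}$, with $\ell_{h_i}(z)=z_i$. Let $E=\{u\in\mathbb R^r:\sum_iu_i=0\}$. Draw
$$u=e_I-\tfrac1r\mathbf 1+\zeta,$$
where the *type* $I$ is uniform on $\{1,\dots,r\}$ and $\zeta$ is independent and uniform on the Euclidean ball of radius $1/(2r)$ in $E$. Then $u_I\in[1/2,1]$, and $u_i\in[-1/2,-1/(2r)]$ for $i\ne I$. For $\epsilon\le1/(16r)$, set $z_0=1/2$ and $z_i=1/2+u_i/4+\epsilon$. Every $h_i$ with $i\ge1$ has excess risk $\epsilon$.

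Suppose that $|\mathcal S|\le m$ and $\hat h=h_0$. Let $\Omega>0$ be the total weight. Let $s^{(j)}$ be the weighted sum of the first $j$ selected vectors $u$, and let $s$ be the final sum. Then $s_i\ge-4\epsilon\Omega$ for all $i$. Since $s\in E$, it follows that

$$|s|\le8r\epsilon\Omega.\tag{10}$$

If $\Omega_i$ is the total weight of type $i$, then $-4\epsilon\Omega\le s_i\le2\Omega_i-\Omega/(2r)$, so $\Omega_i\ge\Omega/(8r)$. Thus each type has a selected example of weight at least $\Omega/(8rm)$. In particular $m\ge r$, and one of these examples is the $j$-th selection for some $j\ge r$. Since $|u|\ge1/2$,

$$\max\{|s^{(j-1)}|,|s^{(j)}|\}\ge\Omega/(32rm).\tag{11}$$

The vector $u$ has norm at most $2$ and a bounded density on the $(r-1)$-dimensional space $E$. So the sine of its angle with a fixed line is at most $\phi$ with probability at most $C_r\phi^{r-2}$, for some $C_r\ge1$. Take $\phi=(2C_rT)^{-1/(r-2)}$.

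The running sum is determined before each arrival. Hence, with probability at least $1/2$, no arrival makes such a small angle with a nonzero running sum. On this event $|s^{(l)}|\ge\phi|s^{(l-1)}|$ for every $l$, whatever the weights. Combining this with (10) and (11) gives $\epsilon\ge\phi^{m+1-r}/(256r^2m)$.

For $m\ge r$, choosing $\epsilon$ to be half of this value gives a contradiction on that event. For $m<r$, take $\epsilon=1/(16r)$. ∎

*Proof of Theorem 3.5(b).* We use a block version of the standard Hadamard construction. Let $b=\min\{\lfloor\theta/2\rfloor,\lfloor(N-1)/2\rfloor\}$, and let $K\ge2$ be the largest power of two with $2b(K-1)+1\le N$. Then $b\ge\min\{\theta,N\}/4$ and $bK\ge N/4$. Let $\chi_0\equiv1,\chi_1,\dots,\chi_{K-1}$ be the rows of a Hadamard matrix.

Examples are uniform on $[b]\times[K]$, and $h_0$ has constant loss $L$. For each block $i\in[b]$, each $a\ge1$ and each sign, include a hypothesis with loss $b(L+\epsilon)(1\pm\chi_a(j))$ at $(i,j)$ and loss zero on the other blocks. Each of these has risk $L+\epsilon$, and its loss is at $L_1$-distance at least $L+\epsilon$ from that of $h_0$. All losses lie in $[0,2b(L+\epsilon)]\subseteq[0,1]$, so $\theta_S\le2b\le\theta$.

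Suppose $\hat h=h_0$, and normalize the total weight to $1$. Let $w^{(i)}\in\mathbb R^K$ be the weight vector of block $i$, and let $W_i$ be its sum. For all $a\ge1$,

$$|\langle\chi_a,w^{(i)}\rangle|\le d_i:=W_i-\frac L{b(L+\epsilon)}.$$

The $d_i$ are nonnegative and sum to $\epsilon/(L+\epsilon)$. So at least $b/2$ blocks have $d_i/W_i\le2\epsilon/(L+2\epsilon)$. Parseval's identity gives $K|w^{(i)}|^2\le W_i^2+Kd_i^2$. By Cauchy–Schwarz, the number of selected examples in each such block is at least

$$\frac{W_i^2}{|w^{(i)}|^2}\ge\frac12\min\Big\{K,\Big(1+\frac L{2\epsilon}\Big)^2\Big\}.$$

Summing over these blocks proves the claim. ∎

*Proof of Proposition 3.6.* Let $z\in\{0,1\}$ and $\ell_{h_i}(z)=\mathbf 1\{z\ne i\}$ for $i=0,1$. Let $\mathcal D_\pm$ be the Bernoulli distributions with means $1/2\pm\epsilon$. Consider the transcript consisting of the internal randomness and the selected examples with their arrival times.

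Given the internal randomness and the earlier transcript, the selector keeps $z_t$ exactly when it lies in a determined subset of $\{0,1\}$. If that subset is empty, step $t$ adds nothing to the relative entropy between the two laws of the transcript. Otherwise it adds at most $\mathrm{KL}(\mathcal D_+\|\mathcal D_-)\le C\epsilon^2$, and a selection occurs with probability at least $1/4$. By the chain rule, the total relative entropy is at most $4C\epsilon^2\,\mathbb E_+|\mathcal S|$.

The transcript determines whether $h_1$ is the unique minimizer. This event has probability at least $3/4$ under $\mathcal D_+$ and at most $1/4$ under $\mathcal D_-$. By Pinsker's inequality, the relative entropy is at least $1/2$, so $\mathbb E_+|\mathcal S|\ge c/\epsilon^2$. ∎
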